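\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dtv}{\mathsf{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{\bf The range of microscopic universality in complex matrix models\\ at weak non-Hermiticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many eigenvalues near the origin are jointly universal in Akemann's $N\times N$ complex matrix model at weak non-Hermiticity. The model has an even polynomial potential, a fixed number of Dirac masses and a large fixed cutoff. Its Hermitian limit is assumed to be regular, with density $\rho(0)>0$, and we consider windows of $o(N)$ eigenvalues. If $\rho''(0)\neq0$, we prove that the $o(N^{4/5})$ innermost eigenvalues approach the universal process in total variation once their real parts are unfolded. This cannot be improved: from order $N^{4/5}$ on, no injective Borel change of coordinates in the plane gives such an approximation. The other potentials have thresholds $N^{4q/(4q+1)}$ with integer $q\geq2$, and every $q$ occurs. None of them reaches the full range $o(N)$ of the Hermitian model.
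\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}

Random matrix models can describe physical spectra because their local correlations depend very little on the potential. A proof of this microscopic universality usually concerns a bounded number of eigenvalues, while the matrix size $N$ tends to infinity. A comparison with data uses many eigenvalues at once. One would therefore like to know how many of them are universal together.

For real eigenvalues the first deviation to appear is the variation of the mean density, and it is removed by unfolding, that is, by using the integrated density as a coordinate. The asymptotics of the Hermitian kernel are known on macroscopic intervals \cite{DKMVZ,KSSV}. As we recall at the end of Section \ref{lower}, they imply that $o(N)$ unfolded eigenvalues around the origin are indistinguishable from the sine process. For the circular unitary ensemble, total variation bounds for eigenvalue counts in growing windows were obtained in \cite{MM}. In the complex plane there is no distinguished way to unfold, and several prescriptions have been proposed and tested numerically \cite{MPW,AKMP,JP}.

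The limit of weak non-Hermiticity was introduced by Fyodorov, Khoruzhenko and Sommers \cite{FKS,FKS98}. Their kernel contains a parameter $\alpha$ and interpolates between the sine and Ginibre kernels. Akemann \cite{A} added an even harmonic polynomial and Dirac mass terms to the Gaussian potential. Using large-$N$ factorization, he argued that the same kernel governs the origin, and that the potential enters only through the value $\rho(0)$ of the Hermitian spectral density. Rigorous bulk limits have since been obtained for fixed trace and trace-squared ensembles \cite{ACV}, for almost-Hermitian Gaussian and Laguerre ensembles \cite{AB}, and for matrices built from Wigner matrices \cite{O}. It is pointed out in \cite{ACV} that the non-Gaussian integrals of \cite{A} need a cutoff, and that local universality for the truncated ensembles was open. All these limits concern bounded microscopic windows. On larger scales, fluctuations of linear statistics have been studied in the Gaussian case \cite{ADM}.

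Here we find the exact range of the universality of \cite{A}. We keep $\alpha$ and the number of masses fixed, impose a large fixed cutoff, and assume a regular Hermitian limit with $\rho(0)>0$. Consider the window around the origin that contains about $2M$ eigenvalues, where $1\ll M\ll N$. If $\rho''(0)\neq0$, these eigenvalues can be unfolded onto the universal process, with vanishing error in total variation, if and only if
\begin{equation}
M=o(N^{4/5}) .
\end{equation}
For the positive statement it is enough to unfold the real parts. The negative statement holds for all injective Borel maps of the plane, even if they are discontinuous and depend on $N$ and on the potential. The full result, eq.~(\ref{main}) below, compares any two such models and also covers $\rho''(0)=0$.

The exponent has a simple heuristic explanation. It is known from the Gaussian case \cite{FKS98} that the correlations near a point $x$, in units of the local spacing, depend on $\alpha\rho(x)$. Across our window this number changes by order $(M/N)^2$, while $M$ eigenvalues measure it with accuracy $M^{-1/2}$. The two are equal at $M=N^{4/5}$. A proof has to show that no other deviation is visible earlier, and that no change of coordinates can hide this one. For the first task we map the planar kernel to the Hermitian one by the Bargmann transform, whose use for determinantal processes is familiar from time-frequency analysis \cite{AGR}. For the second we construct a coordinate-independent functional of the one- and two-point functions which is strictly monotone in $\alpha\rho$.

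In Section \ref{model} we define the model and the distance between unfolded spectra, and we formulate the result. The kernel is approximated in trace norm in Section \ref{kernel}. From this we derive universality in a growing window in Section \ref{upper}. Section \ref{lower} contains the matching lower bound and examples, and we conclude in Section \ref{con}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The model}\label{model}

In terms of eigenvalues the partition function of \cite{A} is
\begin{align}
{\cal Z}_N&=\int_{|z_j|\le L}\ \prod_{j=1}^N\Big(d^2z_j\ e^{-NV(z_j,z_j^*)}\prod_{f=1}^{N_f}|z_j-im_f|^2\Big)\prod_{j<k}|z_j-z_k|^2 ,\label{Z}\\
V(z,z^*)&=\frac{|z|^2-\tau\re z^2}{1-\tau^2}+\re\sum_{k=2}^d\frac{g_{2k}}{2k}z^{2k},\qquad N(1-\tau^2)=\alpha^2 .\label{V}
\end{align}
Here $0<\tau<1$, while $\alpha>0$, $N_f\ge0$ and the real couplings are fixed. The integral over the whole plane diverges for $d\ge2$, so we have introduced a cutoff $L$, as in \cite{EF}. It is fixed and sufficiently large in terms of the couplings and $\alpha$.

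The Hermitian model has the weight $e^{-NV(x)}$, where
\begin{equation}
V(x)=\sum_{k=1}^d\frac{g_{2k}}{2k}x^{2k},\qquad g_2=1,\quad g_{2d}>0 .
\end{equation}
Let $\rho$ be its limiting spectral density. We assume that $\rho(0)>0$ and that $V$ is regular in the sense of \cite{DKMVZ}. This means that $\rho$ is positive inside its support and vanishes like a square root at the endpoints, and that the variational inequality is strict outside the support. Any number of cuts is allowed. The masses are $m_f=\mu_f/(N\rho(0))$ with fixed real $\mu_f$, which may coincide or vanish.

In the variable $\xi=Nz$ the eigenvalues form a determinantal process (see \cite{HKPV} for the basic facts). Its kernel $K_N$ is the orthogonal projection in $L^2(\C)$ onto the functions
\begin{equation}\label{space}
p(\xi)\prod_f(\xi-iNm_f)\,e^{-NV(z,z^*)/2}\,1_{|z|\le L},\qquad \deg p<N .
\end{equation}
Multiplying all of them by one function of modulus one does not change the process. The universal kernel of \cite{FKS,A} is the projection
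\begin{equation}\label{KS}
K_S(\xi_1,\xi_2)=\sqrt{\frac{2}{\pi\alpha^2}}\ e^{-((\im\xi_1)^2+(\im\xi_2)^2)/\alpha^2}\int_{-\pi\rho(0)}^{\pi\rho(0)}\frac{du}{2\pi}\ e^{-\alpha^2u^2/2+iu(\xi_1-\xi_2^*)} .
\end{equation}
Its range consists of entire functions times $e^{-(\im\xi)^2/\alpha^2}$. With masses one projects onto the subspace where the entire function vanishes at the points $i\mu_f/\rho(0)$, counted with multiplicity. We call the corresponding process the universal process. We count it as one of our models, with the constant density $\rho(x)\equiv\rho(0)$.

For each model we define the counting function, the window and the profile by
\begin{equation}\label{defs}
F(x)=\int_0^x\rho(s)\,ds,\qquad W=\{\xi:\ |NF(\re\xi/N)|\le M\},\qquad a(t)=\alpha\,\rho(F^{-1}(t)) .
\end{equation}
The profile is even and analytic near the origin, with
\begin{equation}\label{aexp}
a(t)=\alpha\rho(0)\Big(1+\frac{\rho''(0)}{2\rho(0)^3}\,t^2+\dots\Big).
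\end{equation}

Now take two models with the same $N$ and the same $\mu_f$, and mark the second by a tilde. Let ${\cal X}$ and $\tilde{\cal X}$ be their random configurations in $W$ and $\tilde W$. We write $\dtv\in[0,1]$ for the total variation distance between two laws and set
\begin{equation}\label{D}
\cD=\inf_{\Phi,\tilde\Phi}\ \dtv\big(\Phi({\cal X}),\tilde\Phi(\tilde{\cal X})\big).
\end{equation}
The infimum runs over all injective Borel maps $\Phi:W\to\C$ and $\tilde\Phi:\tilde W\to\C$, applied to each eigenvalue. These maps may depend on $N$, on $M$ and on both models, but not on the configuration.

The profile determines the model. Indeed, $(F^{-1})'=\alpha/a$ determines $\alpha\rho(\alpha x)$ near zero. For a matrix model, $-\pi^2\rho^2$ agrees there with a polynomial of the form $V'^2/4+O(x^{2d-2})$ \cite[eqs.~(6.3.10--11)]{Ku}. Hence $\rho$ is not constant and $V(\alpha x)$ can be recovered, after which $g_2=1$ fixes $\alpha$. For two different models, at least one of which is a matrix model, there is thus an integer $q\ge0$ such that $a-\tilde a$ vanishes to order exactly $2q$ at the origin. The following three sections prove this statement.

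\medskip
\noindent{\it Under the above assumptions let $M\to\infty$ with $M=o(N)$. There are constants $c,C>0$, depending only on the two models, such that as $N\to\infty$
\begin{equation}\label{main}
\frac{c\Lambda}{1+c\Lambda}-o(1)\ \le\ \cD\ \le\ \sqrt{1-e^{-C\Lambda}}+o(1),\qquad \Lambda=\frac{M^{4q+1}}{N^{4q}} .
\end{equation}
The upper bound holds when each model is unfolded by $z\mapsto NF(\re z)+iN\im z/\alpha$. In particular $\cD\to0$ if and only if $\Lambda\to0$, and $\cD\to1$ if and only if $\Lambda\to\infty$.}
\medskip

By eq.~(\ref{aexp}), a model with $\rho''(0)\ne0$ has $q=1$ when compared with its own universal process. This gives the threshold $N^{4/5}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The asymptotics of the kernel}\label{kernel}

In this section we approximate $K_N$ in trace norm on long strips. We write $\xi=x+iy$, and $W_I=I+i\R$ for an interval $I$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants depend only on the models, and $N$ is large.

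The potential (\ref{V}) can be rewritten as
\begin{equation}\label{split}
NV(z,z^*)=\frac{2y^2}{\alpha^2}+N\re V(z)+2\kappa\re z^2,\qquad \kappa=\frac{\alpha^2}{4(1+\tau)^2}.
\end{equation}
We dilate the eigenvalues by $\sqrt2/\alpha$, which changes neither $a$ nor $\cD$. The potential keeps this form, with $\alpha^2=2$, a new even polynomial $V$ and a new bounded $\kappa\ge0$. As $g_2=1$ is not needed in the proof of (\ref{main}), we take $\alpha^2=2$ in both models.

Let $\gamma(s)=\pi^{-1/2}e^{-s^2}$. On $L^2(\R,ds)$ put $D=-i\partial_s$ and $X=s/N$, and let $\hat f$ denote the unitary Fourier transform. We use the Bargmann transform in the form
\begin{equation}\label{B}
(Bf)(\xi)=\int\frac{du}{\sqrt{2\pi}}\,\hat f(u)\,e^{iux}\sqrt{\gamma(y+u)}=\int\frac{ds}{\sqrt{2\pi}}\,f(s)\,e^{iy(s-x)}\sqrt{\gamma(s-x)} .
\end{equation}
Plancherel's theorem in $y$ shows that $B:L^2(\R)\to L^2(\C)$ is an isometry and that $B^*1_{W_I}B$ is multiplication by $\chi=\gamma*1_I$. Therefore
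\begin{equation}\label{chi}
\|1_{W_I}BAB^*1_{W_I}\|_1=\|\sqrt\chi\,A\sqrt\chi\|_1
\end{equation}
for bounded $A$. The first formula in (\ref{B}) gives $K_S=B\Omega_bB^*$, where $\Omega_b=1_{[-b,b]}(D)$ and $b=\pi\rho(0)$.

We call a smooth map $\theta:\R\to\R$ admissible if $1/C\le\theta'\le C$ and $|\theta''|\le C$, uniformly in $N$. It defines a unitary operator $U_\theta f=\sqrt{\theta'}\,f\circ\theta$ and a projection $S_\theta=U_\theta\Omega_\pi U_\theta^{-1}$, with kernel
\begin{equation}\label{Stheta}
S_\theta(s_1,s_2)=\sqrt{\theta'(s_1)\theta'(s_2)}\ \frac{\sin\pi(\theta(s_1)-\theta(s_2))}{\pi(\theta(s_1)-\theta(s_2))} .
\end{equation}
Our aim is to compare $K_N$ with $BS_\theta B^*$, where locally $\theta(s)=NF(s/N)$.

\paragraph{Reduction to the real line.}
Let $\psi_k(s)=p_k(s)e^{-NV(s/N)/2}$ be the orthonormal functions of the Hermitian model. Let $E_k$ be the span of $\psi_0,\dots,\psi_{k-1}$ and $P_k$ the projection onto it. Put $n=N+N_f$, and let $K^0$ be the projection onto $TE_n$, where
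\begin{equation}
(T\psi)(\xi)=\pi^{-1/4}e^{-y^2/2}f(\xi)\,1_{|\xi|\le LN},\qquad f(\xi)=e^{-\kappa\xi^2/N^2}\psi(\xi).
\end{equation}
Up to a phase, (\ref{space}) is the subspace of $TE_n$ on which $\psi$ vanishes at the mass points. We fix the phase of $K_N$ accordingly.

Let $\psi\in E_{2N}$ have norm one. Expanding its polynomial part in Legendre polynomials on $[-N,N]$ gives
\begin{equation}\label{crude}
|\psi(Nz)|\le e^{CN}(1+|z|)^{2N}e^{-N\re V(z)/2},\qquad z\in\C .
\end{equation}
Thus there is an $L_0$ such that $|\psi(Nz)|\le e^{-N|\re z|}$ for $|\re z|\ge L_0$ and $|\im z|\le2$. Our condition on the cutoff is $L\ge L_0+1$. Plancherel's theorem on the lines $y=\pm2N$ now yields
\begin{equation}\label{band}
\|e^{2N|D|}\psi\|+\|e^{2N|D|}f\|\le e^{C_1N}.
\end{equation}
The decay in $\re z$ and (\ref{band}) imply $\|X\psi\|\le C$ and $\|D\psi\|\le C$. In particular $\psi$ is uniformly bounded on $\R$, so that $P_N(s,s)\le C$.

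By (\ref{crude}), replacing the disc in $T\psi$ by the strip $|y|\le N$ costs $O(e^{-cN})$ in $L^2$. Put $u_0=C_1+1$. By (\ref{band}), the frequencies $|u|>u_0$ of $f$ contribute $O(e^{-N})$ in this strip. The remaining part $f_0=\Omega_{u_0}f$ satisfies
\[
\pi^{-1/4}e^{-y^2/2}f_0(\xi)=(Be^{D^2/2}f_0)(\xi),
\]
and this function has norm $O(e^{-cN^2})$ outside the strip. Choose a smooth $G_1>0$ equal to $e^{u^2/2}$ on $[-u_0,u_0]$ and to $1$ outside a compact set. Choose $G_2=e^{-\kappa h}$, where $h$ is smooth, has compact support and equals $x^2$ on $[-L_0,L_0]$. We obtain
\[
\|T\psi-BG\psi\|\le Ce^{-cN},\qquad G=G_1(D)G_2(X).
\]
Both $G$ and $G^{-1}$ are uniformly bounded. If $Q$ is the projection onto $GE_n$, then $K^0$ and $BQB^*$ are therefore exponentially close in operator norm. Their rank is $n$, so
\begin{equation}\label{step1}
\|K^0-BQB^*\|_1\le Ce^{-cN}.
\end{equation}

\paragraph{The Hermitian kernel.}
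We have $X\psi_k=r_{k+1}\psi_{k+1}+r_k\psi_{k-1}$, and integration by parts gives $\langle\psi_{k-1},\psi_k'\rangle=k/(2Nr_k)$. The bounds on $X$ and $D$ imply $c\le r_k\le C$ for $N/2\le k<2N$.

We need one result from the steepest descent analysis of \cite{DKMVZ}, which is reviewed for one cut in \cite[Section 6.4]{Ku}. For regular $V$ with $\rho(0)>0$ there are $\delta>0$ and $2\times2$ matrices $Y_N(z)$ of determinant one, analytic and uniformly bounded in $|z|<2\delta$, such that
\begin{equation}\label{RH}
\sqrt{2\pi Nr_N}\begin{pmatrix}\psi_N(s)\\-i\psi_{N-1}(s)\end{pmatrix}=Y_N(s/N)\begin{pmatrix}e^{-i\pi NF(s/N)}\\e^{i\pi NF(s/N)}\end{pmatrix},\qquad |s|\le\delta N .
\end{equation}
This is the first column of the Riemann--Hilbert solution in the upper lens. Up to bounded constant diagonal factors, $Y_N$ is the product of the error matrix and the outer parametrix, continued across the cut. We decrease $\delta$ so that $F$ is analytic and injective in $|z|<3\delta$.

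From (\ref{RH}) and the recursion we obtain, for every fixed $j$,
\begin{equation}\label{deloc}
|\psi_{N+j}(s)|^2\le C_j/N,\qquad |s|\le\delta N .
\end{equation}

Let $I\subset[-\delta N/4,\delta N/4]$ be an interval of length $\ell\ge1$, and let $I^+$ be the concentric interval of length $3\ell$. Let $\theta$ be any admissible map equal to $NF(s/N)$ on $I^+$. We insert (\ref{RH}) into the Christoffel--Darboux formula. The functions
\[
\frac{Y_N(z_2)^{-1}Y_N(z_1)-1}{z_1-z_2}\qquad\text{and}\qquad\frac{\sqrt{F'(z_1)F'(z_2)}}{F(z_1)-F(z_2)}-\frac1{z_1-z_2}
\]
are analytic and uniformly bounded for $|z_1|,|z_2|<3\delta/2$. On $I^+\times I^+$ it follows that
\[
(P_N-S_\theta)(s_1,s_2)=\frac1N\sum_{\pm,\pm}e^{\pm i\pi\theta(s_1)}A_{\pm\pm}(s_1/N,s_2/N)\,e^{\pm i\pi\theta(s_2)},
\]
with four functions $A_{\pm\pm}$ of the same kind. Their Taylor coefficients obey $\sum|A_{jk}|\delta^{j+k}\le C$. Each Taylor term is a rank one operator of trace norm at most $3\ell|A_{jk}|\delta^{j+k}/N$. Hence
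\begin{equation}\label{herm}
\|1_{I^+}(P_N-S_\theta)1_{I^+}\|_1\le C\ell/N .
\end{equation}

The tail $\zeta=\sqrt\chi\,1_{\R\setminus I^+}$ has $\int\zeta^2\le\ell e^{-\ell^2}$. Any projection $P$ with bounded diagonal, such as $P_N$ or $S_\theta$, therefore satisfies $\|\zeta P\sqrt\chi\|_1\le\|\zeta P\|_2\|P\sqrt\chi\|_2\le Ce^{-\ell}$. The $N_f$ terms of $P_n-P_N$ are controlled by (\ref{deloc}), since $\chi\le e^{-cN^2}$ for $|s|\ge\delta N/2$. Altogether
\begin{equation}\label{step2}
\|\sqrt\chi\,(P_n-S_\theta)\sqrt\chi\|_1\le C(\ell/N+e^{-\ell}).
\end{equation}

\paragraph{Removing $G$.}
Since $Q$ projects onto $GE_n$, we have $P_nG^{-1}Q=G^{-1}Q$ and $P_nG^*(1-Q)=0$. These relations give the identity
\begin{equation}\label{ident}
Q-P_n=[G,P_n]\,G^{-1}Q+[(G^*)^{-1},P_n]\,G^*(1-Q).
\end{equation}
The operator $(G^*)^{-1}=G_1(D)^{-1}G_2(X)^{-1}$ has the same form as $G$, so it is enough to treat the first commutator.

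The operators $X$ and $D$ are symmetric and raise the degree by at most $2d-1$. Thus $[X,P_n]$ and $[D,P_n]$ are linear combinations, with bounded coefficients, of the operators $|\psi_j\rangle\langle\psi_k|$ with $|j-n|,|k-n|\le2d$. We write $G_1-1$ and $G_2-1$ as Fourier integrals and use
\[
[e^{itA},P_n]=i\int_0^te^{it'A}[A,P_n]e^{i(t-t')A}dt',\qquad A=X,D .
\]
Then $[G,P_n]=[G_1(D),P_n]G_2(X)+G_1(D)[G_2(X),P_n]$ becomes an integral of rank one operators $|e^{itD}e^{it'X}\psi_j\rangle\langle\varphi|$ with $|j-n|\le2d$ and $\|\varphi\|\le C$. The measure of integration has uniformly bounded mass and first moment in $t$. Moreover,
\[
\|\sqrt\chi\,e^{itD}e^{it'X}\psi_j\|^2=\int\chi(s)|\psi_j(s+t)|^2ds\le C\,\frac{\ell+|t|}{N}.
\]
For $|t|\le\delta N/4$ this follows from (\ref{deloc}). For larger $|t|$ it holds because the left side is at most one. Hence (\ref{ident}) gives $\|\sqrt\chi\,(Q-P_n)\|_1\le C\sqrt{\ell/N}$.

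Combining this with (\ref{chi}), (\ref{step1}) and (\ref{step2}), we arrive at the main estimate of this section. For all $I$ and $\theta$ as above,
\begin{equation}\label{local}
\big\|1_{W_I}(K^0-BS_\theta B^*)1_{W_I}\big\|_1\le C\big(\sqrt{\ell/N}+e^{-\ell}\big).
\end{equation}
It also holds for the universal process with $K^0=K_S$, where only the tail estimate is needed.

\paragraph{The masses.}
Take $I$ centred at zero with $\ell=\sqrt N$. Then $U_\theta$ converges strongly to a dilation, and $S_\theta\to\Omega_b$ strongly. By (\ref{local}), $K^0\to K_S$ weakly, and hence strongly because both are projections.

By the mean value property, the $N_f$ vanishing conditions are orthogonality relations to fixed compactly supported functions $e_f\in L^2(\C)$. For repeated masses these functions represent derivatives. Thus
\begin{equation}\label{mass}
K_N=K^0-\Pi_N,
\end{equation}
where $\Pi_N$ projects onto the span of the $K^0e_f$. The limits $K_Se_f$ are linearly independent, because a function with spectrum in $[-b,b]$ can have arbitrary finite Taylor expansions at finitely many points. Therefore $\Pi_N$ converges in trace norm to the projection $\Pi_S$ onto their span.

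In particular $K_N\to K_S-\Pi_S$ strongly, and by the mean value property the kernels converge locally uniformly. Under our assumptions this is the universality of all massive $k$-point functions stated in \cite{A}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universality in a growing window}\label{upper}

We first recall how operator norms control total variation. The argument is the standard one for free fermions and goes back to \cite{PS}.

Let $B_1,B_2$ be isometries from a finite dimensional Hilbert space into an $L^2$ space. The processes with kernels $B_1B_1^*$ and $B_2B_2^*$ have as densities the squared moduli of two normalized Slater determinants. The squared modulus of their overlap is $\det(1-Z^*Z)$, where $Z=(1-B_2B_2^*)(B_1-B_2)$. The Cauchy--Schwarz inequality gives $\dtv^2\le1-\det(1-Z^*Z)$. Consequently
\begin{equation}\label{tv1}
\dtv\le\|B_1-B_2\|_2,\qquad\text{and}\qquad \dtv^2\le1-e^{-2\|B_1-B_2\|_2^2}\quad\text{if }\|B_1-B_2\|\le\tfrac12 .
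\end{equation}

A finite rank kernel $0\le K\le1$ is the restriction of the projection defined by the isometry $f\mapsto(\sqrt Kf,\sqrt{1-K}f)$. For two such kernels we let $f$ run over the sum of their ranges, and regard the second component as a function on an auxiliary finite set. The inequality $\|\sqrt{A_1}-\sqrt{A_2}\|_2^2\le\|A_1-A_2\|_1$ for positive operators \cite{PS} then gives
\begin{equation}\label{tv2}
\dtv^2\le2\|K-\tilde K\|_1 .
\end{equation}
This extends to trace class kernels, since the laws of finite rank approximations converge weakly. By exhausting the domain with finite dimensional subspaces, (\ref{tv1}) in turn extends to infinite dimensional domains, for the processes restricted to a set on which both kernels are of trace class.

\paragraph{Unfolding and the Bargmann transform.}
Let $\theta$ and $\phi$ be admissible, with $\phi'-1$ of compact support. On $L^2(\C)$ we let $U_\phi$ act on the variable $x$, and we put $B_\phi=U_\phi BU_\phi^{-1}$. We claim that
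\begin{equation}\label{comm}
\|(B_\phi-B)S_\theta\|_2\le C\|\phi'-1\|_{L^2},\qquad\|(B_\phi-B)S_\theta\|\le C\|\phi'-1\|_{L^\infty}.
\end{equation}

To see this, interpolate by $\phi_t(s)=(1-t)s+t\phi(s)$. On the Sobolev space $H^1$ we have
\[
\partial_tB_{\phi_t}=U_{\phi_t}\,[\,v\partial+v'/2,\,B\,]\,U_{\phi_t}^{-1},\qquad v=(\phi-\mathrm{id})\circ\phi_t^{-1}.
\]
The $L^2$ and $L^\infty$ norms of $v'$ are bounded by constant multiples of those of $\phi'-1$. Since $B$ commutes with $\partial$, the commutator applied to $f$ is the second integral in (\ref{B}) with $f(s)$ replaced by
\[
(v(x)-v(s))f'(s)+\tfrac12(v'(x)-v'(s))f(s).
\]
By Plancherel's theorem in $y$, its squared norm is at most $\int\omega\,(|f|^2+|f'|^2)\,ds$, where
\[
\omega(s)=\int\Big((v(x)-v(s))^2+\tfrac14(v'(x)-v'(s))^2\Big)\gamma(s-x)\,dx .
\]
Writing $v(x)-v(s)$ as an integral of $v'$, we find $\|\omega\|_{L^1}\le C\|v'\|_{L^2}^2$ and $\|\omega\|_{L^\infty}\le C\|v'\|_{L^\infty}^2$.

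Finally, $U_{\phi_t}^{-1}$ maps the range of $S_\theta$ onto that of $S_{\theta\circ\phi_t^{-1}}$, and $\theta\circ\phi_t^{-1}$ is admissible. On this range $\|f'\|\le C\|f\|$, and an orthonormal basis satisfies $\sum_j(|f_j(s)|^2+|f_j'(s)|^2)\le C$. Both facts hold for $\Omega_\pi$ and are preserved by an admissible change of variable. Summing over the basis and integrating over $t$ proves (\ref{comm}).

\paragraph{The upper bound.}
For $q=0$ we have $\Lambda=M\to\infty$ and there is nothing to prove. Let $q\ge1$, so that $\rho(0)=\tilde\rho(0)$ in our units. Write $W=W_I$, where $I$ has length $\ell\asymp M$. The map $\phi_0(s)=N\tilde F^{-1}(F(s/N))$ relates the two unfoldings, and
\[
\phi_0'(s)=\frac{a}{\tilde a}\big(F(s/N)\big)=1+O\big((s/N)^{2q}\big).
\]
Fix a smooth $0\le\beta\le1$ equal to one on $[-2,2]$ and supported in $[-3,3]$. Define $\phi$ by $\phi(0)=0$ and $\phi'=1+\beta(s/\ell)(\phi_0'-1)$. Then $\phi$ is admissible and equals $\phi_0$ on $I^+$, and
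\begin{equation}\label{phinorm}
\|\phi'-1\|_{L^2}^2\le C\Lambda,\qquad\|\phi'-1\|_{L^\infty}\to0 .
\end{equation}
Let $\tilde\theta$ be admissible and equal to $N\tilde F(s/N)$ for $|s|\le\tilde\delta N$, and put $\theta=\tilde\theta\circ\phi$. Then $S_\theta=U_\phi S_{\tilde\theta}U_\phi^{-1}$, and (\ref{local}) applies to both models.

To include the masses, let $\tilde S\le S_{\tilde\theta}$ be the projection obtained by removing the span of the vectors $S_{\tilde\theta}B^*e_f$. Put $S=U_\phi\tilde SU_\phi^{-1}\le S_\theta$. Since $S_{\tilde\theta}\to\Omega_b$ and $U_\phi\to1$ strongly, the two projections $B(S_{\tilde\theta}-\tilde S)B^*$ and $B(S_\theta-S)B^*$ converge to $\Pi_S$ in trace norm. So do $\Pi_N$ and $\tilde\Pi_N$. By (\ref{local}), (\ref{mass}) and (\ref{tv2}), we may therefore replace the kernels of ${\cal X}$ and $\tilde{\cal X}$ by $BSB^*$ and $B\tilde SB^*$, at a cost $o(1)$ in total variation.

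Pulling the second process back by $x+iy\mapsto\phi(x)+iy$ turns $\tilde W$ into $W$, and its kernel into $B_\phi SB_\phi^*$. We apply (\ref{tv1}) to the restrictions of $B$ and $B_\phi$ to the range of $S$. With (\ref{comm}) and (\ref{phinorm}) this gives
\begin{equation}
\cD\le\sqrt{1-e^{-C\Lambda}}+o(1),
\end{equation}
for the unfolding stated in Section \ref{model}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Failure of all unfoldings}\label{lower}

For the lower bound we need a quantity that no choice of coordinates can alter. For a trace class kernel $0\le K\le1$ on a strip, put
\begin{equation}
\lambda(d\xi)=K(\xi,\xi)\,d^2\xi,\qquad w(\xi_1,\xi_2)=\frac{|K(\xi_1,\xi_2)|^2}{K(\xi_1,\xi_1)K(\xi_2,\xi_2)},
\end{equation}
with $w=0$ where the denominator vanishes. The one- and two-point measures of the process are $\lambda$ and $(1-w)\,\lambda\otimes\lambda$. We have $0\le w\le1$, and $K^2\le K$ gives $\int w(\xi,\cdot)\,d\lambda\le1$. For a smooth function $\Psi$ on $[0,1]$, to be chosen below, define
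\begin{equation}\label{inv}
\nu(\xi)=\int w(\xi,\cdot)^2\,d\lambda\in[0,1],\qquad\cI=\int\Psi(\nu)\,d\lambda .
\end{equation}
An injective Borel map is a Borel isomorphism onto its image. It transports $\lambda$ and $w$, and so it leaves $\cI$ unchanged. The same is true of the number variance $\cV=\tr(K-K^2)$.

\paragraph{Stability of $\cI$.}
Consider two such processes, transported to a common space. Let $\|\lambda-\tilde\lambda\|$ be the mass of $|\lambda-\tilde\lambda|$, and let $A$ be the set where the densities of $\lambda$ and $\tilde\lambda$ with respect to their sum have ratio in $[\frac12,2]$. Then $(\lambda+\tilde\lambda)(A^c)\le3\|\lambda-\tilde\lambda\|$. At a point of $A$ we have, integrating over the second argument,
\[
|\nu-\tilde\nu|\le\int_{A^c}w\,d\lambda+\int_{A^c}\tilde w\,d\tilde\lambda+\int_A\tilde w\,d|\lambda-\tilde\lambda|+\int_A|w^2-\tilde w^2|\,d\lambda .
\]
We integrate this over $A$ with respect to $\lambda$, which is at most $2\tilde\lambda$ there. Each of the first three terms contributes at most $C\|\lambda-\tilde\lambda\|$. Since $\Psi$ is bounded and Lipschitz,
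\begin{equation}\label{stab}
|\cI-\tilde\cI|\le C\|\lambda-\tilde\lambda\|+C\iint f\,(w-\tilde w)\,d\lambda\,d\lambda,\qquad f=(w+\tilde w)\operatorname{sgn}(w-\tilde w)\,1_{A\times A}.
\end{equation}
The function $f$ is symmetric with $|f|\le2$. The integral of $|f|$ over one argument is at most $3$ for both $\lambda$ and $\tilde\lambda$. It follows that
\begin{equation}\label{swap}
\iint|f|\ d|\lambda\otimes\lambda-\tilde\lambda\otimes\tilde\lambda|\le6\|\lambda-\tilde\lambda\| .
\end{equation}

We draw two consequences. First, let $K$ and $\tilde K$ be kernels on the same strip, with traces $O(\ell)$. By (\ref{swap}), the double integral in (\ref{stab}) is at most $6\|\lambda-\tilde\lambda\|$ plus the $L^1$ norm of $|K|^2-|\tilde K|^2$. The same two quantities control $\cV-\tilde\cV$. Hence
\begin{equation}\label{stab1}
|\cI-\tilde\cI|+|\cV-\tilde\cV|\le C\|K-\tilde K\|_1+C\sqrt\ell\,\|K-\tilde K\|_2 .
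\end{equation}

Second, suppose that the two processes have $O(M)$ points on average and are at distance $\dtv<1$. Any statistic $\Sigma$ of finite variance satisfies
\begin{equation}\label{meanvar}
|\mathbb{E}\Sigma-\tilde{\mathbb{E}}\Sigma|\le\Big(\sqrt{\operatorname{Var}\Sigma}+\sqrt{\widetilde{\operatorname{Var}}\,\Sigma}\Big)\sqrt{\frac{\dtv}{1-\dtv}} .
\end{equation}
Indeed, the density of the minimum of the two laws with respect to either of them takes values in $[0,1]$ and has mean $1-\dtv$. Its variance is thus at most $\dtv(1-\dtv)$. Bounding its covariance with $\Sigma$ under each law and subtracting gives (\ref{meanvar}).

The number of points in any set has variance at most its mean. Applying (\ref{meanvar}) to the set where $\lambda>\tilde\lambda$ and to its complement, we get $\|\lambda-\tilde\lambda\|\le C\sqrt{M\dtv/(1-\dtv)}$.

Next take $\Sigma=\sum_{j\ne k}f(\xi_j,\xi_k)$. By (\ref{swap}), $\tilde{\mathbb{E}}\Sigma-\mathbb{E}\Sigma$ differs from the double integral in (\ref{stab}) by at most $6\|\lambda-\tilde\lambda\|$. Let $R_k\in[0,1]$ be the density of the $k$-point measure with respect to $\lambda^{\otimes k}$. It is a Gram determinant of unit vectors, and
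\[
\operatorname{Var}\Sigma=\int f_{12}f_{34}\,(R_4-R_2\otimes R_2)\,d\lambda^{\otimes4}+4\int f_{12}f_{13}R_3\,d\lambda^{\otimes3}+2\int f_{12}^2R_2\,d\lambda^{\otimes2},
\]
where $f_{jk}=f(\xi_j,\xi_k)$. The last two terms are $O(M)$. In the first, $R_4-R_2\otimes R_2$ is a sum over the $20$ permutations that do not preserve $\{1,2\}$. Each contains two entries joining $\{1,2\}$ to $\{3,4\}$, so each is bounded by $w_{13}+w_{14}+w_{23}+w_{24}$. The first term is therefore $O(M)$ as well. The same holds for the second process, and we obtain
\begin{equation}\label{stab2}
|\cI-\tilde\cI|\le C\sqrt{\frac{M\dtv}{1-\dtv}} .
\end{equation}
The constant does not depend on the maps used to transport the processes.

\paragraph{The choice of $\Psi$.}
We now evaluate (\ref{inv}) per eigenvalue for the kernel $B\Omega_bB^*$ on the whole plane. We show that, on any given compact interval of $b>0$, the function $\Psi$ can be chosen so that the result has a strictly positive derivative in $b$. All estimates in this step are uniform on that interval.

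The kernel is translation invariant in $x$, and both the density and $\nu$ are even in $y$. Put $y=b+t$, and define
\[
k_b(v)=e^{-v^2}1_{[0,2b]}(v),\qquad J_b(\sigma)=\int k_b(v)e^{-\sigma v}dv,\qquad H_b(\sigma)=\int(k_b*k_b)(v)^2e^{-2\sigma v}dv .
\]
The substitution $u=v-b$ in (\ref{KS}) gives
\[
|K_S(\xi_1,\xi_2)|=\frac1{2\pi}\sqrt{\gamma(t_1)\gamma(t_2)}\ \big|J_b(t_1+t_2+i(x_1-x_2))\big| .
\]
Using Plancherel's theorem in $x_1-x_2$ we find
\begin{equation}\label{nu}
\nu_b(t)=\frac1{J_b(2t)^2}\int_\R\frac{\gamma(t')}{J_b(2t')}\,H_b(t+t')\,dt' .
\end{equation}
There are $b/\pi$ eigenvalues per unit length, so the value of $\cI$ per eigenvalue is
\begin{equation}\label{iota}
\iota(b)=\frac1b\int_{-b}^\infty\Psi(\nu_b(t))\,\gamma(t)J_b(2t)\,dt .
\end{equation}

As $\sigma\to+\infty$ we have $J_b(\sigma)\sim1/\sigma$ and $H_b(\sigma)\sim1/(4\sigma^3)$, the latter because $(k_b*k_b)(v)\sim v$ at zero. Furthermore $\partial_bJ_b(\sigma)=2e^{-4b^2-2b\sigma}$. The convolution $k_b*k_b$ is Lipschitz in $b$ and independent of $b$ for $v<2b$, so $|\partial_bH_b(\sigma)|\le C\int_{2b}^{4b}e^{-2\sigma v}dv$. Both $b$-derivatives are thus exponentially small for large $\sigma$. Treating $t'\ge-t/2$ and $t'<-t/2$ separately, we see that for $t\ge1$
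\[
t^3\big(H_b+|\partial_bH_b|\big)(t+t')\le Ce^{C|t'|}.
\]
The function $1/J_b(2t')$ and its $b$-derivative obey the same bound. Dominated convergence in (\ref{nu}) and in its $b$-derivative now gives
\begin{equation}\label{tail}
\lim_{t\to\infty}t\,\nu_b(t)=\Gamma(b),\qquad\lim_{t\to\infty}t\,\partial_b\nu_b(t)=\Gamma'(b),\qquad\Gamma(b)=\int_\R\frac{\gamma(t')}{J_b(2t')}\,dt' .
\end{equation}
Since $\partial_bJ_b>0$, we have $\Gamma'(b)<0$. Thus $\nu_b\asymp1/(1+|t|)$ on $t\ge-b$, and $-\partial_b\log\nu_b$ is bounded there and exceeds a positive constant for $t\ge t_0$.

We therefore let $\Psi$ emphasize the eigenvalues far from the real axis, and take $\Psi(\nu)=(\nu+\epsilon)^{-p}$. When we differentiate (\ref{iota}), the lower limit and the factor $J_b$ give positive contributions. Hence
\[
b\,\iota'(b)\ge\int_{-b}^\infty\Big(p\,\frac{-\partial_b\nu_b}{\nu_b+\epsilon}-\frac1b\Big)(\nu_b+\epsilon)^{-p}\,\gamma(t)J_b(2t)\,dt .
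\]
Consider the right side at $\epsilon=0$ and for large $p$. The integrand is positive for $t\ge t_0$. The range $t\le t_0$ contributes at least $-CpC_2^p$, where $C_2$ bounds $1/\nu_b$ on that range. A fixed unit interval on which $1/\nu_b\ge2C_2$ contributes at least $c(2C_2)^p$. The integral is thus positive for some large $p$, which we fix. It is jointly continuous in $b$ and $\epsilon\ge0$ by dominated convergence, so it stays positive for some $\epsilon>0$. With this $\Psi$,
\begin{equation}\label{mono}
c\le\iota'(b)\le C
\end{equation}
on the given interval. We choose that interval to contain $\pi\rho(0)$ and $\pi\tilde\rho(0)$ in its interior.

\paragraph{The value of $\cI$ at finite $N$.}
We divide $W$ into strips $W_j=W_{I_j}$ of equal width $\ell\asymp\sqrt M\log^2M$. Let $\cI$ refer to the restriction of $K_N$ to $W$, and $\cI_j,\cV_j$ to its restriction to $W_j$. Restricting the integral that defines $\nu$ to $W_j$ changes $\nu$, in $L^1(W_j,\lambda)$, by at most
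\[
\iint_{W_j\times W_j^c}|K_N|^2=\cV_j .
\]
Hence
\begin{equation}\label{cut}
\Big|\cI-\sum_j\cI_j\Big|\le C\sum_j\cV_j .
\end{equation}

For $B\Omega_bB^*$, one integration by parts in (\ref{KS}) gives $\iint|K_S|^2dy_1dy_2\le C/(1+|x_1-x_2|^2)$. Its restriction to a strip of width $\ell'\asymp\ell$ therefore has $\cV=O(\log\ell)$. By the argument just given, it has $\cI=\ell'b\,\iota(b)/\pi+O(\log\ell)$.

Let $s_j$ be the centre of $I_j$ and $\rho_j=\rho(s_j/N)$. Define $\phi$ and $\theta=\rho_j\phi$ by
\[
\phi'(s)=1+\beta\Big(\frac{s-s_j}{\ell}\Big)\Big(\frac{\rho(s/N)}{\rho_j}-1\Big),\qquad\theta(s_j)=NF(s_j/N).
\]
Both maps are admissible, $\theta=NF(s/N)$ on $I_j^+$, and $\|\phi'-1\|_{L^2}\le C\ell^{3/2}/N$. On $W_j$ we compare in turn the kernels
\[
K_N,\qquad K^0,\qquad BS_\theta B^*,\qquad B_\phi S_\theta B_\phi^*=U_\phi B\Omega_{\pi\rho_j}B^*U_\phi^{-1},
\]
all of which have trace $O(\ell)$ there. The first difference has trace norm $\eta_j=\tr(1_{W_j}\Pi_N)$, and $\sum_j\eta_j\le N_f$. The second is bounded by (\ref{local}). By (\ref{comm}), the third has Hilbert--Schmidt norm $O(\ell^{3/2}/N)$ and trace norm $O(\ell^2/N)$.

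The last kernel is $B\Omega_{\pi\rho_j}B^*$ in other coordinates, on a strip of width $\ell'=\rho_j^{-1}\int_{I_j}\rho(s/N)ds$. From (\ref{stab1}) and the Lipschitz bound in (\ref{mono}) we obtain
\[
\Big|\cI_j-\int_{I_j}\iota\big(\pi\rho(s/N)\big)\rho(s/N)\,ds\Big|+\cV_j\le C\Big(\log\ell+\frac{\ell}{\sqrt N}+\frac{\ell^2}N+\sqrt\ell\,\eta_j\Big).
\]
We sum over the $O(M/\ell)$ strips, use (\ref{cut}) and substitute $t=NF(s/N)$. With our choice of $\ell$ and $M=o(N)$ the result is
\begin{equation}\label{value}
\cI=\int_{-M}^M\iota\Big(\frac{\pi}{\sqrt2}\,a(t/N)\Big)dt+\sqrt M\Big(o(1)+O\Big(\frac{M\log^2M}N\Big)\Big).
\end{equation}

\paragraph{The lower bound.}
The difference $a-\tilde a$ has one sign near the origin and is of order $t^{2q}$. By (\ref{mono}), the integrals (\ref{value}) of the two models differ by at least $cM(M/N)^{2q}=c\sqrt{M\Lambda}$.

The remaining error satisfies $M\log^2M/N=o(1+\sqrt\Lambda)$. It tends to zero if $M\le N/\log^3N$. Otherwise it is at most $\log^2N$, while $\sqrt\Lambda\ge N^{1/3}$. Therefore
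\[
|\cI-\tilde\cI|\ge\sqrt M\big(c\sqrt\Lambda-o(1)\big).
\]
The left side is the same for all maps $\Phi,\tilde\Phi$. By (\ref{stab2}), every pair of them with $\dtv<1$ satisfies $\sqrt{\dtv/(1-\dtv)}\ge c\sqrt\Lambda-o(1)$, with an error independent of the maps. Taking the infimum and renaming $c$, we find
\begin{equation}
\cD\ge\frac{c\Lambda}{1+c\Lambda}-o(1).
\end{equation}
This completes the proof of (\ref{main}).

\paragraph{Examples.}
We return to the original units. For $V(x)=x^2/2+g_4x^4/4$ with $g_4\ge0$ the density is
\[
\rho(x)=\frac1{2\pi}(1+2g_4r+g_4x^2)\sqrt{4r-x^2},\qquad r+3g_4r^2=1,\quad r>0 .
\]
With $v=g_4r$ we find
\begin{equation}
\frac{\rho''(0)}{\rho(0)^3}=-\frac{\pi^2}4\,\frac{1-27v^2-54v^3}{(1+2v)^3}.
\end{equation}
This differs from the Gaussian value $-\pi^2/4$ for every $g_4>0$. A quartic and a Gaussian model with the same $\alpha\rho(0)$ therefore have the same microscopic limit up to scale, but can be unfolded onto each other only for $M=o(N^{4/5})$. Compared with the universal process, all these models have the threshold $N^{4/5}$, except at $g_4=1/4$.

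Higher thresholds are obtained by flattening the density. Let $T_d$ be the Taylor polynomial of $(1-x^2)^{-1/2}$ of degree $2d-2$, and normalize
\begin{equation}
\rho(x)\propto T_d(x)\sqrt{1-x^2},\qquad\text{so that}\qquad\rho'(x)\propto-\frac{x^{2d-1}}{\sqrt{1-x^2}} .
\end{equation}
This is the spectral density of an even potential of degree $2d$, with $V'$ a positive multiple of the polynomial part of $T_d(z)\sqrt{z^2-1}$. The potential is regular because $T_d>0$ on $\R$. Also $V''(0)=-2\int\rho'(s)\,ds/s>0$, so a dilation achieves $g_2=1$. Compared with its universal process this model has $q=d$, and its threshold is $N^{4d/(4d+1)}$. For $d=2$ it is the quartic model with $g_4=1/4$, with threshold $N^{8/9}$.

Finally we compare with the two ends of the interpolation, without masses. For the Hermitian model, (\ref{herm}) and (\ref{tv2}) show that the unfolded eigenvalues approach the sine process in total variation for every $M=o(N)$. For the Ginibre ensemble ($\tau=0$, $d=1$, no cutoff), the kernel differs from that of the infinite process by the projection onto the functions $z^ke^{-N|z|^2/2}$ with $k\ge N$. Its trace on $|z|\le1/2$ is exponentially small, so by (\ref{tv2}) even a positive fraction of the eigenvalues is universal. The obstruction found above is absent in both cases.

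%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{con}

We have determined the range of microscopic universality at the origin for the model of \cite{A}, with a large fixed cutoff, fixed $\alpha$ and $N_f$, and a regular even potential with $\rho(0)>0$. If $\rho''(0)\neq0$, the single number $\alpha\rho(0)$ and the rescaled masses describe the joint law of $o(N^{4/5})$ unfolded eigenvalues. No injective unfolding extends this to larger windows of $o(N)$ eigenvalues. On the scales $N^{4/5},N^{8/9},N^{12/13},\dots$ the successive Taylor coefficients of the profile $a(t)$ become visible, and together they determine the model.

Several questions remain. We have not computed the limit of $\cD$ when $\Lambda$ tends to a positive constant, and the lower bound does not cover maps that merge points or move them at random. Away from the origin the profile generally has a linear term, and the heuristic argument of Section \ref{intro} suggests the threshold $N^{2/3}$. In a symmetric window that term cancels from the integral (\ref{value}), so a finer invariant would be needed. Our constants are also not uniform in $\alpha$. It would be interesting to follow the threshold as $\alpha$ tends to zero or infinity with $N$, and to see how the larger ranges of the Hermitian and Ginibre ensembles are recovered.

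\end{document}
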